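# A SHARP THRESHOLD FOR THE EVALUATION COMPLEXITY OF RANDOM UNDERDETERMINED NONLINEAR LEAST-SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far methods based on residual and Jacobian evaluations can reduce the residual of a random nonlinear least-squares problem on the unit ball of $\mathbb R^n$. The $m$ residuals are independent copies of a rotationally invariant Gaussian polynomial with fixed degree at least two and a nonzero constant term, and $m/n\to\alpha\in(0,1)$. The following statements hold with probability exponentially close to one. For $\alpha$ below an explicit threshold $\alpha_*$, a number of regularized Gauss-Newton steps that is independent of $n$, computed in nested subspaces, leads to Q-quadratic convergence to an exact zero. At this zero the error bound condition holds with constants independent of $n$. For $\alpha>\alpha_*$, every method that makes at most $cn$ evaluations leaves a residual bounded away from zero, whatever its computing power. The threshold is the one found by Montanari and Subag for near-solutions and for algorithms that are Lipschitz functions of the data. Both bounds follow from the evolution of one quantity, the minimum value of the Levenberg-Marquardt model.

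**Keywords:** Nonlinear least-squares problems, regularized models, evaluation complexity, random polynomial systems, error bound condition.

## 1. Introduction

We study the number of evaluations of $F$ and of its Jacobian $J$ that are needed to solve

$$\min_{\|x\|\le 1} f(x)=\frac12\|F(x)\|^2, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is a random polynomial map and $m<n$.

The standard methods for nonlinear least-squares minimize a regularized linearization of $F$. They include the Levenberg-Marquardt method [12], adaptive quadratic regularization (ARQ) [1, 13] and adaptive cubic regularization (ARC) [4] of the Gauss-Newton model. Extending a result of Yamashita and Fukushima [18], Bellavia and Morini [2] proved that ARQ and ARC converge quadratically to possibly nonisolated solutions. Their main hypothesis is that the iterates accumulate at a zero of $F$ near which $\|F\|$ bounds a multiple of the distance to the zero set.

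Global convergence theory does not supply this hypothesis, since it only provides stationary points. Two questions therefore remain. When do regularized steps reach such a zero? When they do not, could some other use of the same derivatives succeed? Worst-case lower bounds [5, 19] do not settle these questions for typical problems.

A natural model of a typical problem takes the components of $F$ to be independent Gaussian polynomials whose law is invariant under rotations. It has been studied in statistical physics [16] and, rigorously, by Montanari and Subag [9]. For $m/n\to\alpha$ they identified a threshold $\alpha_*$ below which a first-order implementation of Hessian descent finds *near-solutions*, that is, points where the residual is an arbitrarily small fixed fraction of its typical size. Exact solutions are known to be computable in more restricted settings, such as homogeneous systems [10]; see also the analysis of gradient descent in [9, Appendix D].

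Above $\alpha_*$, Montanari and Subag showed that near-solutions cannot be found by algorithms whose output is a Lipschitz function of the coefficients, with a constant independent of $n$ [9, 11]. The corresponding result for spin glasses is due to Huang and Sellke [7]. The Lipschitz requirement leaves out much of numerical practice. Acceptance tests are discontinuous, Gauss-Newton steps can be ill-conditioned, and even for the gradient method the available Lipschitz bounds grow with the number of iterations.

We prove that $\alpha_*$ is the exact threshold for evaluation complexity. Under Assumption 2.1 below, which fixes the degree and requires $0<\alpha<1$, there is an explicit number $V(1)\ge0$ for which the following hold with probability exponentially close to one.

- For each $\epsilon>0$ there is $c>0$ such that no method making at most $cn$ evaluations of $(F,J)$ finds a point of the unit ball with $\|F\|^2<V(1)-\epsilon$ (Theorem 4.3). The method may be randomized, discontinuous and computationally unbounded.
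- Levenberg-Marquardt steps of prescribed lengths, each orthogonal to the previous ones, reach $\|F\|^2\le V(1)+\epsilon$ in a number of iterations independent of $n$ (Theorem 5.3).
- If $\alpha<\alpha_*$, these steps followed by ARQ converge Q-quadratically to an exact zero at which the error bound holds (Theorem 5.4).

The cost of reaching $\|F\|\le\tau$, for small $\tau$, thus jumps at $\alpha_*$ from $O(\log\log(1/\tau))$ evaluations, uniformly in $n$, to more than $cn$. The value $V(1)$ was already attained in [9] by a different algorithm. The new results are the lower bound for arbitrary Jacobian-based methods, the optimality of regularized Gauss-Newton steps, and exact solution throughout the range $\alpha<\alpha_*$. The class covered by our lower bound does not contain the Lipschitz class, whose members may read all the coefficients of $F$.

In [2] regularization serves both global and fast local convergence. Here it also certifies the lower bound. Along a path with orthogonal steps, the minimum of the Levenberg-Marquardt model cannot decrease faster than a computable rate, and Levenberg-Marquardt steps attain that rate. Every point that a method can output is the end of such a path.

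Several tools are borrowed. Algorithms with orthogonal increments were introduced for spin glasses by Subag [15]. Conditioning a Gaussian on adaptively chosen observations is used by Bolthausen [3], and for query lower bounds in [14]. Following a resolvent along characteristics is a technique of random matrix theory, see [17].

In §2 we describe the problems, the algorithm and the threshold. In §3 we analyze the regularized model along paths with orthogonal steps. The lower bound is proved in §4, and the matching upper bound and quadratic convergence in §5. We discuss the scope of the results in §6.

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced operator norms. We write $F_k=F(x_k)$, $J_k=J(x_k)$ and $t_+=\max\{t,0\}$. The smallest singular value of $A$ is $\varsigma_{\min}(A)$, and $B_r(x)$ is the closed ball with center $x$ and radius $r$. Positive constants $c,C$ may depend on $\xi$, $\alpha$ and the stated tolerances, but never on $n$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cn}$ for all large $n$.

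## 2. Random problems and regularized steps

The following assumption is in force throughout.

ASSUMPTION 2.1. *The polynomial $\xi(t)=\sum_{j=0}^d\xi_jt^j$ is fixed, with $d\ge2$, $\xi_j\ge0$ and $\xi_0,\xi_d>0$. The dimensions satisfy $m/n\to\alpha\in(0,1)$, and*

$$F(x)=\frac1{\sqrt n}\sum_{j=0}^d\sqrt{\xi_j}\;G^{(j)}[x,\dots,x], \tag{2.1}$$

*where the tensors $G^{(j)}\in\mathbb R^m\otimes(\mathbb R^n)^{\otimes j}$ have independent standard Gaussian entries.*

The components of $F$ are thus independent, with covariance $\xi(x^Ty)/n$. By adding independent entries to the tensors we can extend $F$ to $\mathbb R^N$, $N\ge n$, with the same covariance.

LEMMA 2.1. *There is $L=L(\xi)\ge2$ such that, for $n\le N\le2n$, w.o.p. $F$ and its first two derivatives have norm at most $L$ on $B_2(0)\subset\mathbb R^N$.*

*Proof.* Regard $G^{(j)}$ as a multilinear form in $j+1$ unit vectors. Its maximum is at most twice its maximum over a product of $1/(2j+2)$-nets, which can be chosen with at most $e^{Cn}$ elements. A union bound shows that the maximum is $O(\sqrt n)$ w.o.p. □

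For a vector $b$, a matrix $A$ and $\lambda>0$, the minimum value of the Levenberg-Marquardt model is

$$M(b,A,\lambda)=\min_p\left\{\|b+Ap\|^2+\lambda\|p\|^2\right\}=\lambda\, b^T(AA^T+\lambda I)^{-1}b. \tag{2.2}$$

LEMMA 2.2. *i) $M(b,A,\lambda)$ is nondecreasing in $\lambda$ and at most $\|b\|^2$. It equals $\|b\|^2$ if $A^Tb=0$.*

*ii) If $p$ is a multiple of a unit vector $e$, then*
$$M\big(b+Ap,\;A(I-ee^T),\;\lambda\big)\ge M(b,A,\lambda)-\lambda\|p\|^2 .$$

*Proof.* Part i) is immediate. In ii), the minimizer $p'$ for the left-hand side is orthogonal to $e$. That side therefore equals $\|b+A(p+p')\|^2+\lambda\|p+p'\|^2-\lambda\|p\|^2$. □

The algorithm that we analyze makes one evaluation of $(F,J)$ per iteration.

> **Algorithm 2.1: Gauss-Newton method with orthogonal steps**
>
> Given $0=q_0<q_1<\dots<q_K=1$, with $K<n-m$, set $x_0=0$ and $P_0=I$. For $k=0,\dots,K-1$:
>
> Step 1: Set $A_k=J_kP_k$ and $\delta_k=q_{k+1}-q_k$.
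>
> Step 2: Breaking ties by a fixed measurable rule, compute
> $$p_k\in\operatorname{argmin}\left\{\|F_k+A_kp\|:\ P_kp=p,\ \|p\|^2=\delta_k\right\}. \tag{2.3}$$
>
> Step 3: Set $x_{k+1}=x_k+p_k$ and $P_{k+1}=P_k-p_kp_k^T/\delta_k$.

The steps are mutually orthogonal, so $\|x_k\|^2=q_k$.

LEMMA 2.3. *There is $\lambda_k\ge0$ such that*
$$(A_k^TA_k+\lambda_kI)p_k=-A_k^TF_k. \tag{2.4}$$
*Moreover,*
$$\|F_k+A_kp_k\|^2=\sup_{\lambda>0}\left\{M(F_k,A_k,\lambda)-\lambda\delta_k\right\}. \tag{2.5}$$

*Proof.* The range of $P_k$ has dimension greater than $m$, so it contains a nonzero null vector of $A_k$. Hence relaxing the norm constraint in (2.3) to $\|p\|^2\le\delta_k$ does not change the minimum. The relaxed problem is convex and strictly feasible. Its optimality condition is (2.4), and Lagrangian duality gives (2.5). □

The step $p_k$ is therefore a Levenberg-Marquardt step in the range of $P_k$. If $\lambda_k>0$, it also minimizes on this subspace the ARQ and ARC models

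$$\|F_k+J_kp\|+\sigma\|p\|^2,\qquad \tfrac12\|F_k+J_kp\|^2+\tfrac13\sigma\|p\|^3, \tag{2.6}$$

with $\sigma=\lambda_k/(2\|F_k+J_kp_k\|)$ and $\sigma=\lambda_k/\|p_k\|$ respectively, see [2, Lemma 2.2].

### 2.1. The critical residual and the threshold

For $w>s\ge0$ let

$$\Lambda(s,w)=(w-s)\Big(1-\frac{\alpha s}{w}\Big). \tag{2.7}$$

We use $w$ to parametrize the regularization when the entries of the Jacobian have variance $s/n$. We have $(1-\alpha)(w-s)\le\Lambda\le w-s$ and

$$\partial_w\Lambda=1-\frac{\alpha s^2}{w^2}\in(0,1],\qquad \partial_s\Lambda=\frac{2\alpha s}{w}-1-\alpha\in[-2,0]. \tag{2.8}$$

In particular, $\Lambda(s,\cdot)$ is a convex increasing bijection from $(s,\infty)$ onto $(0,\infty)$. For $q\in[0,1]$ and $u\ge0$ define

$$\mathcal H(q,u)=\inf_{w>\xi'(q)}\left\{\Lambda(\xi'(q),w)+\frac{\xi''(q)\,u}{w-\xi'(q)}\right\}. \tag{2.9}$$

The bounds on $\Lambda$ give

$$2\sqrt{(1-\alpha)\xi''(q)u}\le \mathcal H(q,u)\le2\sqrt{\xi''(q)u}. \tag{2.10}$$

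The function $s\mapsto\Lambda(s,s+\mu)$ is 1-Lipschitz for each $\mu>0$, and the infimum is concave and nondecreasing in $\xi''(q)u$. Together with (2.10), this shows that $\mathcal H$ is continuous. We set $\mathcal H=0$ for $u<0$.

Let $h(q)=\xi(q)\xi'(q)/q$. If $\xi_1>0$, then $h$ is strictly convex and tends to infinity as $q\downarrow0$, and we let $\hat q$ be its minimizer on $(0,1]$. If $\xi_1=0$, we set $\hat q=0$. Define $V:[0,1]\to\mathbb R$ by

$$V(q)=\Big(\sqrt{\alpha\xi(q)}-\sqrt{q\xi'(q)}\Big)_+^2\quad\text{on }[0,\hat q], \tag{2.11}$$

$$V'(q)=-\mathcal H(q,V(q))\quad\text{on }[\hat q,1]. \tag{2.12}$$

Since $\mathcal H$ is continuous and nondecreasing in $u$, equation (2.12) has a unique forward solution and obeys the comparison principle. The solution is nonnegative and nonincreasing. Increasing $\alpha$ increases (2.11) and decreases $\mathcal H$, so $V(1)$ is nondecreasing in $\alpha$. By (2.10) and (2.11), it vanishes for small $\alpha$. The threshold is

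$$\alpha_*=\sup\{\alpha\in(0,1):V(1)=0\}\in(0,1]. \tag{2.13}$$

In the notation of [9, §4.1], $V(1)=2\alpha\,u_{\rm alg}(\alpha,\xi)$.

We will also use the function
$$\chi(q,w)=(w-\xi'(q))\Big(\frac{\alpha\xi(q)}{w}-q\Big).$$
If $0<\bar q\le\hat q$, $V(\bar q)>0$ and $\bar w=\sqrt{\alpha h(\bar q)}$, then substitution gives

$$\bar w>\xi'(\bar q),\qquad \chi(\bar q,\bar w)=V(\bar q)=\frac{\bar q\,(\bar w-\xi'(\bar q))^2}{\xi'(\bar q)}. \tag{2.14}$$

As an example, take $\xi(t)=\xi_0+t^d$ and $\kappa=4(d-1)/d$. Integrating (2.10) yields
$$\frac{\kappa}{\xi_0+\kappa}\le\alpha_*\le\frac{\kappa}{\xi_0}.$$
For $\xi_0=2\log d$ this gives $\alpha_*\le2/\log d$. On the other hand, by [9, Proposition 3.1 and (16)], $F$ has zeros on the unit sphere with probability tending to one whenever $\alpha$ is below a value that tends to $1/2$ as $d\to\infty$. So the region $\alpha>\alpha_*$ can contain a wide range of solvable problems.

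## 3. The regularized model along a path with orthogonal steps

The result of this section applies to any rule for choosing directions. We work in $\mathbb R^N$ with $n\le N\le 2n$.

By the *data on a subspace $W$* we mean the values of $F$ and of the full Jacobian $J$ at all points of $W$. Let $e_1,\dots,e_K$ be random orthonormal vectors. Put $W_0=\{0\}$ and $W_k=\operatorname{span}\{e_1,\dots,e_k\}$, and let $P_k$ be the projector onto $W_k^\perp$. Let $\mathcal F_k$ be generated by $e_1,\dots,e_k$ and the data on $W_k$. We call the vectors *adapted* if each $e_{k+1}$ is $\mathcal F_k$-measurable.

An *orthogonal path* is a sequence $x_0=0$, $x_{k+1}=x_k+p_k$, $p_k=t_ke_{k+1}$, where the vectors are adapted and the $t_k$ are deterministic reals with $\sum t_k^2\le1$. Algorithm 2.1 generates such a path. We define the deterministic quantities

$$\delta_k=t_k^2,\quad q_k=\|x_k\|^2,\quad s_k=\xi'(q_k),\quad v_k=\xi(q_k)-\xi(q_{k-1})-s_{k-1}\delta_{k-1}\ge0, \tag{3.1}$$

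and the random quantities
$$A_k=J_kP_k,\qquad \tilde F_k=F_k+A_kp_k,\qquad \tilde A_k=A_kP_{k+1}.$$
By convention $v_0=\xi_0$, and $s_{-1}$, $\tilde F_{-1}$, $\tilde A_{-1}$ are zero.

LEMMA 3.1. *On an extension of the probability space, for $0\le k\le K$,*

$$F_k=\tilde F_{k-1}+\sqrt{\frac{v_k}{n}}\;g_k,\qquad A_k=\tilde A_{k-1}+\sqrt{\frac{s_k-s_{k-1}}{n}}\;G_kP_k. \tag{3.2}$$

*Here $g_k\in\mathbb R^m$ and $G_k\in\mathbb R^{m\times N}$ have independent standard Gaussian entries. The pair $(g_k,G_k)$ is independent of the $\sigma$-field generated by $\mathcal F_{k-1}$ and the earlier pairs, where $\mathcal F_{-1}$ is trivial.*

*Proof.* The case $k=0$ follows from (2.1).

Fix a subspace $W$ and choose orthonormal coordinates adapted to $W\oplus W^\perp$. By rotational invariance, the coefficients of distinct monomials of $F$ are independent. The data on $W$ amount exactly to the coefficients of the monomials of degree at most one in the coordinates of $W^\perp$. Conditioning on these data leaves the law of the other coefficients unchanged.

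The subspaces $W_k$ are nested, and $W_k$ is known given $\mathcal F_{k-1}$. By induction, the same statement holds for $W=W_k$ conditionally on $\mathcal F_k$. Thus, given $\mathcal F_k$, the remainder
$$Z(p)=F(x_k+p)-F_k-J_kp,\qquad p\in W_k^\perp,$$
has independent centered Gaussian components with covariance
$$\frac1n\left[\xi(q_k+p^Tp')-\xi(q_k)-s_k\,p^Tp'\right].$$

It follows that each component of $Z(p_k)$ has variance $v_{k+1}/n$. Differentiating the covariance shows that the derivatives of $Z$ at $p_k$, along orthonormal directions in $W_{k+1}^\perp$, have variance $(s_{k+1}-s_k)/n$. They are uncorrelated with each other and with $Z(p_k)$. This is (3.2) at index $k+1$. Any part of $g_{k+1}$ or $G_{k+1}$ that does not enter (3.2) is filled in with independent Gaussians. □

For $w>s_k$ define

$$E_k(w)=\frac{M(F_k,A_k,\Lambda(s_k,w))}{w-s_k}-\frac{M(\tilde F_{k-1},\tilde A_{k-1},\Lambda(s_{k-1},w))}{w-s_{k-1}}-\frac{\alpha v_k}{w}. \tag{3.3}$$

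The next theorem shows that these errors are negligible, even when they are summed over a number of steps proportional to $n$.

THEOREM 3.2. *For all $\theta,\epsilon>0$ there is $c>0$ such that the following holds for all large $n$. Consider any orthogonal path with $K\le cn$ and $n\le N\le(1+c)n$. Let $w_k$ and $a_k$ be deterministic, with $s_k+\theta\le w_k\le1/\theta$ and $|a_k|\le1/\theta$. Then*
$$\mathbb P\left(\Big|\sum_{k=0}^Ka_kE_k(w_k)\Big|>\epsilon\right)\le e^{-cn}.$$

*Proof.* By adding independent Brownian bridges, we realize the $k$th transition (3.2) as a continuous motion of a pair $(b,A)$ from $(\tilde F_{k-1},\tilde A_{k-1})$ to $(F_k,A_k)$. It has two stages.

- In the first stage $b$ is fixed, the time $s$ runs from $s_{k-1}$ to $s_k$, and $dA=n^{-1/2}\,dB\,P_k$, where $B$ is a standard matrix Brownian motion.
- In the second stage $A$ and $s=s_k$ are fixed, and $b$ moves for a time $v_k$ as $n^{-1/2}$ times a standard Brownian motion.

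By Lemma 3.1, the driving motions are independent of everything that precedes the transition. The total time over all transitions is at most $\xi'(1)+\xi(1)$.

During the $k$th transition put $w=w_k$ and
$$\lambda=\Lambda(s,w),\quad \nu=1-\frac{\alpha s}{w},\quad S=AA^T,\quad R=(S+\lambda I)^{-1},\quad \hat r=\frac{\operatorname{tr}R}{n}.$$
Then $\lambda\ge(1-\alpha)\theta$. By (2.2) and (2.7),
$$\Psi:=\frac{M(b,A,\lambda)}{w-s}=\nu\, b^TRb.$$
Thus $E_k(w_k)$ is the increment of $\Psi$ over the transition, minus $\alpha v_k/w$.

*Bounds along the motion.* We claim that for each $\eta>0$, if $K/n$ and $(N-n)/n$ are small enough, then w.o.p., at all times,

$$\|b\|\le C,\qquad |\hat r-r|\le\eta,\qquad\text{where } r=\frac{\alpha}{w-\alpha s}. \tag{3.4}$$

Lemma 2.1 gives $\|\tilde F_{k-1}\|\le2L$. Each second stage moves $b$ by at most a constant, except with probability $e^{-n}$. This proves the first bound.

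For the second bound, concatenate the matrix increments. Since the projectors are nested, $A=\Gamma_sP_k$, where $\Gamma_s$ is an $m\times N$ Brownian motion with entries of variance $s/n$. Let $\Gamma'_s$ consist of its first $n$ columns. The matrices $AA^T$ and $\Gamma'_s\Gamma_s'^T$ differ by a matrix of rank at most $K+N-n$. The traces of their resolvents therefore differ by at most $(K+N-n)/\lambda$.

For fixed $s$ and $\lambda$, the Marchenko-Pastur theorem [8] states that $n^{-1}\operatorname{tr}(\Gamma'_s\Gamma_s'^T+\lambda I)^{-1}$ converges to the unique positive solution $r$ of
$$\frac\alpha r=\lambda+\frac{s}{1+sr}.$$
For $\lambda=\Lambda(s,w)$, this solution is the one given in (3.4).

The normalized trace is Lipschitz in $\lambda$ on the range considered, and it is $Cn^{-1/2}$-Lipschitz in $\Gamma'_s$ for the Frobenius norm. Gaussian concentration therefore gives the required approximation w.o.p. on any fixed finite grid of pairs $(s,\lambda)$. On a time interval of fixed length $\zeta$, w.o.p. $\Gamma'_s$ oscillates by at most $C\sqrt{\zeta n}$ in Frobenius norm. A sufficiently fine grid now gives (3.4). None of these estimates depends on the choice of the path.

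*The drift.* For a standard Gaussian matrix $G$, and $X=GA^T+AG^T$, we have
$$\mathbb E[XRX]=\operatorname{tr}(RS)\,I+\operatorname{tr}(R)\,S+2RS.$$
We also have $AP_k=A$, $\mathbb E[GP_kG^T]=(N-k)I$ and $RS=I-\lambda R$. By Itô's formula, the drift of $R$ in the first stage is therefore

$$\hat rR-\Big(2\lambda\hat r+\frac{N-k-m}{n}+\partial_s\Lambda\Big)R^2+\frac2nR^3S. \tag{3.5}$$

Equations (2.7) and (2.8) give the identities
$$\nu r=\frac\alpha w=-\partial_s\nu,\qquad 2\lambda r+1-\alpha+\partial_s\Lambda=0.$$
Whenever (3.4) holds, the drift of $\Psi=\nu b^TRb$ in the first stage is consequently bounded in absolute value by
$$C\Big(\eta+\frac{K+N-n+1}{n}+\Big|\frac mn-\alpha\Big|\Big).$$
In the second stage the drift is $\nu\hat r$, which is within $\eta$ of $\alpha/w$. For small $\eta$ and $c$, and large $n$, the drifts and the terms $-\alpha v_k/w_k$ together contribute at most $\epsilon/2$ in absolute value to $\sum a_kE_k(w_k)$.

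*The fluctuation.* The gradients of $\Psi$ with respect to $A$ and $b$ are $-2\nu Rbb^TRA$ and $2\nu Rb$. When $\|b\|\le C$, they are bounded in Frobenius and Euclidean norm respectively.

Set the integrands to zero whenever $\|b\|>C$; this changes nothing on the event (3.4). The weighted sum of the stochastic integrals is then a continuous martingale with quadratic variation at most $C/n$. Its final value exceeds $\epsilon/2$ in absolute value with probability at most $2e^{-\epsilon^2n/C}$. Reducing $c$ completes the proof. □

## 4. A lower bound for all Jacobian-based methods

By Lemma 2.2, a step of squared length $\delta$ lowers $M$ by at most $\lambda\delta$. Theorem 3.2 describes the effect of the next evaluation when $w$ is held fixed, and increasing $w$ can only increase $M$. Each nondecreasing choice of $w$ therefore gives a lower bound. We first find the choice that gives $V(1)$.

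### 4.1. Choice of the regularization parameter

Call $w:[0,1]\to\mathbb R$ *admissible* if it is continuous, nondecreasing and satisfies $w>\xi'$. For such a function, let $V_w$ solve the linear problem

$$V_w'=-\Lambda(\xi',w)-\frac{\xi''}{w-\xi'}\,V_w,\qquad V_w(0)=\chi(0,w(0)). \tag{4.1}$$

LEMMA 4.1. *Suppose $V(1)>0$. For each $\epsilon>0$ there is an admissible $w$ such that $V_w\ge V(1)-\epsilon$ on $[0,1]$.*

*Proof.* Suppose first that $\hat q<1$. For $q\in[\hat q,1]$ with $q>0$, write $s=\xi'(q)$. Since $\xi''(q)V(q)>0$, the infimum defining $\mathcal H(q,V(q))$ is attained at a unique point $w^*(q)$. This point is the root of

$$\Phi(q,w)=1-\frac{\alpha s^2}{w^2}-\xi''(q)D(q,w),\qquad D(q,w)=\frac{V(q)}{(w-s)^2}. \tag{4.2}$$

We show that $w^*$ is nondecreasing. Clearly $\partial_w\Phi>0$. At $w=w^*(q)$, equations (2.12) and (4.2) give
$$\partial_qD=\frac{V'}{(w-s)^2}+\frac{2\xi''V}{(w-s)^3}=\frac{-(1-\alpha s/w)+\xi''D}{w-s}=\frac{\alpha s}{w^2}.$$
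Hence
$$\partial_q\Phi=-\frac{3\alpha s\,\xi''}{w^2}-\xi'''D\le0.$$
By the implicit function theorem, $w^*$ is continuous and nondecreasing.

*Case $\hat q>0$.* Let $\bar w=\sqrt{\alpha h(\hat q)}$. If $\hat q<1$, then (2.14) gives
$$\Phi(\hat q,\bar w)=1-\frac{\hat q\,\xi'(\hat q)}{\xi(\hat q)}-\frac{\hat q\,\xi''(\hat q)}{\xi'(\hat q)}=-\frac{\hat q\,h'(\hat q)}{h(\hat q)}=0,$$
so $w^*(\hat q)=\bar w$. The function equal to $\bar w$ on $[0,\hat q]$ and to $w^*$ on $(\hat q,1]$ is therefore admissible. This is also true if $\hat q=1$.

Differentiation shows that $V_w=\chi(\cdot,\bar w)$ on $[0,\hat q]$. On that interval both factors of $\chi$ are positive and decreasing, so $V_w\ge V(\hat q)$. On $[\hat q,1]$ we have $V_w=V$. Thus $V_w\ge V(1)$ throughout.

*Case $\hat q=0$.* Extend $w^*$ continuously to $0$ and take $w=w^*+\epsilon$, which is admissible. We have $V_w(0)=\alpha\xi_0=V(0)$. By (2.8), for $q>0$,
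$$(V_w-V)'\ge-\epsilon-\frac{\xi''}{w-\xi'}(V_w-V).$$
Hence $V_w\ge V-\epsilon\ge V(1)-\epsilon$. □

LEMMA 4.2. *For each $\epsilon>0$ there are an integer $\ell$ and a constant $c_0>0$ such that the following holds for all large $n$. Every orthogonal path with $K\le c_0n$, $n\le N\le(1+c_0)n$ and $\max_k\delta_k\le1/\ell$ satisfies*
$$\mathbb P\left(\|F_K\|^2<V(1)-3\epsilon\right)\le e^{-c_0n}.$$

*Proof.* We may assume $V(1)>0$. Take $w$ from Lemma 4.1, and put
$$w_k=w(q_k),\quad \Lambda_k=\Lambda(s_k,w_k),\quad M_k=M(F_k,A_k,\Lambda_k),\quad \beta_k=\frac{w_k-s_k}{w_k-s_{k-1}}\in(0,1].$$
For $k\ge1$ we have $\Lambda(s_{k-1},w_k)\ge\Lambda_{k-1}$. Both parts of Lemma 2.2 then give
$$M\big(\tilde F_{k-1},\tilde A_{k-1},\Lambda(s_{k-1},w_k)\big)\ge M_{k-1}-\Lambda_{k-1}\delta_{k-1}.$$
Substituting in (3.3) and using $v_k\ge0$, we obtain

$$M_k\ge\beta_k\,(M_{k-1}-\Lambda_{k-1}\delta_{k-1})+(w_k-s_k)E_k(w_k). \tag{4.3}$$

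For $k=0$, (3.3) reads $M_0=V_w(0)+(w_0-s_0)E_0(w_0)$.

The coefficients of (4.1) are continuous on $[0,1]$, and
$$\beta_k=1-\frac{\xi''(q_{k-1})}{w_{k-1}-s_{k-1}}\,\delta_{k-1}+o(\delta_{k-1})$$
uniformly in $q_{k-1}$. Consequently, also uniformly,
$$V_w(q_k)=\beta_k\big(V_w(q_{k-1})-\Lambda_{k-1}\delta_{k-1}\big)+o(\delta_{k-1}).$$
Choose $\ell$ so large that the absolute values of these error terms sum to at most $\epsilon$. Subtracting from (4.3) and iterating gives
$$M_K\ge V_w(q_K)-\epsilon+\sum_{k=0}^Ka_kE_k(w_k),\qquad a_k=(w_k-s_k)\prod_{j=k+1}^K\beta_j.$$

The weights are deterministic and lie in $[0,w(1)]$. By Theorem 3.2, the sum is at least $-\epsilon$ except with probability $e^{-c_0n}$. Since $\|F_K\|^2\ge M_K$, the result follows. □

### 4.2. Reduction of an arbitrary method to orthogonal paths

A *Jacobian-based method with $T$ evaluations* chooses points $y_1,\dots,y_{T+1}\in\mathbb R^n$ in turn and outputs $y_{T+1}$. Each $y_{t+1}$ is a measurable function of a random seed, independent of $F$, and of the data on $\operatorname{span}\{y_1,\dots,y_t\}$.

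This gives the method more information than the values of $F$ and $J$ at the points $y_t$. The definition covers gradient and quasi-Newton methods, Gauss-Newton and Levenberg-Marquardt methods, and the methods ARQ and ARC of [2], with any parameter updates and restarts. It also covers Newton-Krylov methods if each product $\nabla^2f(x)v$ at a previously evaluated point $x$ counts as one evaluation, because that product is determined by the data on $\operatorname{span}\{x,v\}$.

THEOREM 4.3. *Let Assumption 2.1 hold and let $\epsilon>0$. There is $c>0$ such that, for all large $n$ and every Jacobian-based method with $T\le cn$ evaluations, with probability at least $1-e^{-cn}$,*
$$\|F(x)\|^2\ge V(1)-\epsilon\quad\text{for all } x\in B_1(0)\cap\operatorname{span}\{y_1,\dots,y_{T+1}\}.$$

*Proof.* Condition on the seed. Take $\ell$ and $c_0$ from Lemma 4.2, applied with $\epsilon/4$.

Orthonormalize $y_1,\dots,y_{T+1}$ to obtain $z_1,\dots,z_{T+1}$. If $y_t$ lies in the span of $z_1,\dots,z_{t-1}$, choose a new direction $z_t\in\mathbb R^n$ by a fixed rule. Then $z_t$ is determined by the earlier vectors and the data on their span.

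To obtain short steps, we add auxiliary variables that the method never uses. Extend $F$ to $\mathbb R^N$ with $N=n+(\ell-1)(T+1)$, and assign $\ell-1$ of the new coordinate vectors to each index $t$. In the span of $z_t$ and these vectors, choose by a fixed rule an orthonormal basis $e_{(t-1)\ell+1},\dots,e_{t\ell}$ whose sum is $\sqrt\ell\,z_t$. The resulting $K=\ell(T+1)$ vectors are orthonormal and adapted.

For a fixed $a\in\mathbb R^{T+1}$ with $\|a\|\le1$, the point
$$x(a)=\sum_ta_tz_t=\sum_t\sum_{j=1}^{\ell}\frac{a_t}{\sqrt\ell}\,e_{(t-1)\ell+j}$$
is the end of an orthogonal path with $\delta_k\le1/\ell$. If $\ell(T+1)\le c_0n$, Lemma 4.2 gives $\|F(x(a))\|^2\ge V(1)-3\epsilon/4$ except with probability $e^{-c_0n}$.

On the event of Lemma 2.1, the function $a\mapsto\|F(x(a))\|^2$ is $2L^2$-Lipschitz on the unit ball. Let $\eta=\epsilon/(8L^2)$. The unit ball of $\mathbb R^{T+1}$ has an $\eta$-net with at most $(1+2/\eta)^{T+1}$ points, which is at most $e^{c_0n/2}$ if $c$ is small. A union bound over the net completes the proof. □

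## 5. Optimality of the regularized steps

We now show that Algorithm 2.1 attains the lower bound. In this section $N=n$, and the partition $q_0<\dots<q_K$ does not depend on $n$.

### 5.1. Analysis of the step

With the notation (3.1), set $u_{-1}=0$, and for $0\le k<K$ define

$$\phi_k(w)=(w-s_k)\Big(\frac{u_{k-1}}{w-s_{k-1}}+\frac{\alpha v_k}{w}\Big),\qquad u_k=\sup_{w>s_k}\left\{\phi_k(w)-\Lambda(s_k,w)\delta_k\right\}. \tag{5.1}$$

These definitions imply

$$0\le u_k\le u_{k-1}+v_k,\qquad\text{and}\qquad v_k\le\tfrac12\xi''(1)\delta_{k-1}^2\quad(k\ge1). \tag{5.2}$$

LEMMA 5.1. *For each $\epsilon>0$, the iterates of Algorithm 2.1 satisfy w.o.p.*
$$\|F_K\|\le\sqrt{u_{K-1}+\epsilon}+2\sqrt{v_K}.$$

*Proof.* Let $U_k=\|\tilde F_k\|^2$. By (2.4), $A_k^T\tilde F_k=-\lambda_kp_k$, and hence $\tilde A_k^T\tilde F_k=0$. By Lemma 2.2, $M(\tilde F_k,\tilde A_k,\lambda)=U_k$ for every $\lambda>0$. This also holds for $k=-1$.

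Fix $\eta>0$. For any fixed $w>s_k$, equation (3.3) and Theorem 3.2, with a single nonzero weight, give w.o.p.

$$M(F_k,A_k,\Lambda(s_k,w))\le\phi_k(w)+(U_{k-1}-u_{k-1})_++\eta. \tag{5.3}$$

In (2.5), values $\lambda>L^2/\delta_k$ can be ignored, because $M\le\|F_k\|^2\le L^2$. Rounding any other $\lambda$ up to a multiple of $\eta$ lowers the expression in (2.5) by at most $\eta$. Applying (5.3) at these finitely many values gives, w.o.p.,
$$(U_k-u_k)_+\le(U_{k-1}-u_{k-1})_++2\eta.$$

Taking $\eta=\epsilon/(2K)$ yields $U_{K-1}\le u_{K-1}+\epsilon$. The result follows from (3.2), since $\|g_K\|\le2\sqrt n$ w.o.p. □

### 5.2. Choice of the step lengths

On $[0,\hat q]$ we choose the lengths so that the maximizer in (5.1) stays constant. After $\hat q$ we use equal lengths.

LEMMA 5.2. *Let $0<\bar q\le\hat q$, $V(\bar q)>0$ and $\bar w=\sqrt{\alpha h(\bar q)}$. Define an infinite sequence by $q_0=0$, $q_{k+1}=q_k+\delta_k$ and*

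$$\delta_k=\frac{\alpha\xi(q_k)s_k-\bar w^2q_k}{\bar w^2-\alpha s_k^2}. \tag{5.4}$$

*Then $q_k$ increases strictly to $\bar q$, and $u_k\to V(\bar q)$.*

*Proof.* Suppose $q_k<\bar q$. The denominator in (5.4) is positive by (2.14). The numerator is positive because $\xi_1>0$ and $h$ is strictly decreasing on $(0,\hat q]$. By strict convexity of $\xi$,
$$(\bar q-q_{k+1})(\bar w^2-\alpha s_k^2)=\alpha\xi(\bar q)\xi'(\bar q)-\alpha s_k\big[\xi(q_k)+s_k(\bar q-q_k)\big]>0.$$
Thus $q_k<q_{k+1}<\bar q$. The numerator of (5.4) vanishes at the limit of the sequence, so the limit is $\bar q$.

Next, we claim that

$$\phi_k(w)\ge\chi(q_k,w)\qquad\text{for all } w>s_k. \tag{5.5}$$

For $k=0$ the two sides are equal. If (5.5) holds at $k$, then for $w>s_{k+1}$, (5.1) and (3.1) give
$$\frac{\phi_{k+1}(w)}{w-s_{k+1}}\ge\frac{\alpha\xi(q_k)}{w}-q_k-\Big(1-\frac{\alpha s_k}{w}\Big)\delta_k+\frac{\alpha v_{k+1}}{w}=\frac{\alpha\xi(q_{k+1})}{w}-q_{k+1}.$$
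This proves the claim. The calculation also shows that equality at $w=\bar w$ passes from $k$ to $k+1$, provided the supremum defining $u_k$ is attained at $\bar w$.

Suppose equality holds in (5.5) at $\bar w$. The two sides then have the same derivative there, so by (5.4) and (2.8),
$$\phi_k'(\bar w)=\frac{\alpha\xi(q_k)s_k}{\bar w^2}-q_k=\delta_k\,\partial_w\Lambda(s_k,\bar w).$$
The function $\phi_k$ is concave and $\Lambda(s_k,\cdot)$ is convex. Hence $\bar w$ does attain the supremum in (5.1).

By induction, $u_k=\chi(q_k,\bar w)-\Lambda(s_k,\bar w)\delta_k$ for all $k$. By (2.14), this tends to $V(\bar q)$. □

THEOREM 5.3. *Let Assumption 2.1 hold and let $\epsilon>0$. There is a partition, depending only on $\xi$, $\alpha$ and $\epsilon$, for which Algorithm 2.1 satisfies $\|x_K\|=1$ and, w.o.p.,*
$$\|F_K\|^2\le V(1)+\epsilon.$$
*If $\xi_1=0$, every sufficiently fine uniform partition has this property.*

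*Proof.* By Lemma 5.1, it suffices to make $(u_{K-1}-V(1))_+$ and $v_K$ arbitrarily small. Fix $\eta>0$.

If $V(\hat q)>0$, set $\bar q=\hat q$. Otherwise $\hat q>0$, and by continuity we can choose $\bar q\in(0,\hat q)$ with $0<V(\bar q)\le\eta$.

If $\bar q>0$, take a large number of steps from Lemma 5.2, followed by one short step that reaches $\bar q$. If $\bar q<1$, divide $[\bar q,1]$ into equal intervals of small length $\delta$. By (5.2), $v_K$ can be made arbitrarily small. If $\bar q=1$, Lemma 5.2 and (5.2) finish the proof.

Assume then that $\bar q<1$, and let $j$ be the index with $q_j=\bar q$. By Lemma 5.2 and (5.2), we can arrange that
$$u_j\le V(\bar q)+\eta$$
for every $\delta$. If $\bar q=0$, this holds because $u_0=\alpha\xi_0=V(0)$.

If $V(\hat q)=0$, then (5.2) gives $u_{K-1}\le2\eta+C\delta$, as required.

It remains to treat $\bar q=\hat q<1$. For $j\le k\le K-2$ and $w>s_{k+1}$, convexity of $\xi'$ and (2.8) give
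$$\phi_{k+1}(w)\le u_k-\frac{\delta\,\xi''(q_k)\,u_k}{w-s_k}+C\delta^2,\qquad \Lambda(s_{k+1},w)\ge\Lambda(s_k,w)-C\delta.$$
Therefore
$$u_{k+1}\le u_k-\delta\,\mathcal H(q_k,u_k)+C\delta^2.$$
By (2.12), $V(q_{k+1})=V(q_k)-\delta\,\mathcal H(q_k,V(q_k))+o(\delta)$, uniformly in $k$.

If $u_k\ge V(q_k)$, monotonicity of $\mathcal H$ shows that the difference $u_k-V(q_k)$ increases by at most $o(\delta)$ in one step. If $u_k<V(q_k)$, then $u_{k+1}-V(q_{k+1})\le C\delta$. Summing over at most $1/\delta$ steps gives $u_{K-1}\le V(1)+\eta+o(1)$ as $\delta\to0$. □

### 5.3. Quadratic convergence to a zero-residual solution

A small residual does not by itself imply that a zero is near. Indeed, the proof of Lemma 5.1 shows that each step makes the linearized residual a left null vector of $\tilde A_k$. To obtain a well-conditioned Jacobian at $x_K$, we leave a small fraction of the variables unused until the local phase.

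In that phase we apply ARQ [1, 2] to
$$\bar F(x)=\Big(F(x),\ \tfrac12(\|x\|^2-1)\Big),$$
whose Jacobian we denote by $\bar J$. An iteration minimizes $m_k(p)=\|\bar F_k+\bar J_kp\|+\sigma_k\|p\|^2$ over $\mathbb R^n$. It is *very successful* if
$$\frac{\|\bar F_k\|-\|\bar F(x_k+p_k)\|}{\|\bar F_k\|-m_k(p_k)}\ge\eta_2,$$
where $\eta_2\in(0,1)$ is fixed. In that case the step is accepted and $\sigma_{k+1}\in(0,\sigma_k]$. No other case will occur. The iteration stops if it reaches a zero.

THEOREM 5.4. *Let Assumption 2.1 hold with $\alpha<\alpha_*$. Fix $\alpha'\in(\alpha,\alpha_*)$, $\eta_2\in(0,1)$ and $\sigma>0$. There is a partition, independent of $n$, with the following property. Run Algorithm 2.1 on the first $n'=\lfloor n\alpha/\alpha'\rfloor$ variables, keeping the others at zero. Then run ARQ on $\bar F$ from $x_K$, with $\sigma_K=\sigma$. W.o.p.:*

*i) the iterates converge to a point $x^*$ with $F(x^*)=0$ and $\|x^*\|=1$;*

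*ii) for all $k\ge K$,*
$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^2,\qquad \|\bar F_k\|\le2^{-2^{k-K}};$$

*iii) $\operatorname{dist}(x,F^{-1}(0))\le C\|F(x)\|$ for all $x\in B_c(x^*)$.*

*The constants $c$ and $C$ are independent of $n$.*

*Proof.* We first bound $\varsigma_{\min}(\bar J(x_K))$ from below by a constant that does not depend on the partition. We use the following fact [6, Theorem II.13]: an $a\times b$ standard Gaussian matrix, $a\ge b$, has smallest singular value at least $\sqrt a-\sqrt b-t$ except with probability $e^{-t^2/2}$.

By Lemma 3.1, applied to the restricted problem, $A_K=\Gamma P_K$, where $\Gamma$ is an $m\times n'$ Gaussian matrix with independent entries of variance $\xi'(1)/n$. W.o.p.,
$$\varsigma_{\min}(\Gamma)\ge c_1:=\tfrac12\sqrt{\xi'(1)}\,\big(\sqrt{\alpha/\alpha'}-\sqrt\alpha\big).$$
By interlacing, at most $K$ singular values of $A_K$ are below $c_1$. Let $\mathcal U$ be spanned by the left singular vectors associated with its $K$ smallest singular values.

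Let $H$ consist of the last $n-n'$ columns of $J(x_K)$. On $\mathbb R^{n'}$, derivatives in the unused directions are uncorrelated with the restriction of $F$. Hence $H$ is independent of that restriction and has independent Gaussian entries of variance $\xi'(1)/n$. Since $K$ is fixed, w.o.p.
$$\|H^Ty\|\ge c_2\|y\|\quad\text{for all } y\in\mathcal U,\qquad c_2:=\tfrac12\sqrt{\xi'(1)(1-\alpha/\alpha')}.$$

For $y=y_1+y_2$ with $y_1\in\mathcal U$ and $y_2\perp\mathcal U$, we now have
$$\|A_K^Ty\|\ge c_1\|y_2\|,\qquad \|H^Ty\|\ge c_2\|y_1\|-L\|y_2\|.$$
Both $A_K$ and $H$ act on directions orthogonal to $x_K$. The component of $J_K^Ty+tx_K$ orthogonal to $x_K$ therefore has norm at least $c_3\|y\|$, where $c_3>0$ depends only on $c_1$, $c_2$ and $L$. The component along $x_K$ has norm at least $|t|-L\|y\|$. It follows that
$$\varsigma_{\min}(\bar J(x_K))\ge2\gamma$$
for some $\gamma\in(0,1]$ depending only on $\xi$, $\alpha$ and $\alpha'$.

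On $B_2(0)$, the Jacobian $\bar J$ is bounded by $2L$ and is $2L$-Lipschitz. Hence $\varsigma_{\min}(\bar J)\ge\gamma$ on $B_r(x_K)$, where $r=\gamma/(2L)$. Choose $\epsilon>0$ such that

$$2\sigma\epsilon\le\gamma^2,\qquad \frac{L\epsilon}{\gamma^2}\le\min\Big\{1-\eta_2,\frac1{16}\Big\}. \tag{5.6}$$

The restriction of $\sqrt{n/n'}\,F$ to $\mathbb R^{n'}$ satisfies Assumption 2.1 with ratio $\alpha'<\alpha_*$, and scaling $F$ does not change the minimizers in (2.3). By Theorem 5.3, we can fix a partition for which $\|\bar F_K\|=\|F_K\|\le\epsilon$ w.o.p.

Suppose that $x_k\in B_r(x_K)$, $0<\|\bar F_k\|\le\epsilon$ and $\sigma_k\le\sigma$. Put
$$y=2\sigma_k(\bar J_k\bar J_k^T)^{-1}\bar F_k,\qquad p=-\frac{\bar J_k^Ty}{2\sigma_k}.$$
Then $\bar F_k+\bar J_kp=0$, and $\|y\|\le1$ by (5.6). So $0=\bar J_k^Ty+2\sigma_kp$ is a subgradient of $m_k$ at $p$. The ARQ step is therefore the minimum-norm Newton step $p$, and

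$$\|p_k\|\le\frac{\|\bar F_k\|}{\gamma},\qquad \|\bar F(x_k+p_k)\|\le\frac{L}{\gamma^2}\|\bar F_k\|^2. \tag{5.7}$$

The acceptance ratio is at least $1-L\epsilon/\gamma^2\ge\eta_2$, so the iteration is very successful. The residual is at least halved, and the lengths of the steps sum to at most $2\epsilon/\gamma\le r/4$. By induction, (5.7) holds for all $k\ge K$. This proves i) and the residual bound in ii). Moreover,
$$\|x_{k+1}-x^*\|\le\frac2\gamma\|\bar F_{k+1}\|\le\frac{8L^3}{\gamma^3}\|x_k-x^*\|^2,$$
which completes ii).

Finally, $J$ consists of rows of $\bar J$, so $\varsigma_{\min}(J)\ge\gamma$ on $B_r(x_K)$. If $\|x-x^*\|\le\epsilon/L$, then $x\in B_{r/2}(x_K)$ and $\|F(x)\|\le\epsilon$. The minimum-norm Newton iteration for $F$ started at $x$ obeys the same estimates (5.7). It converges to a zero within distance $2\|F(x)\|/\gamma$ of $x$, which proves iii). □

Combining the two bounds gives the threshold.

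COROLLARY 5.5. *Let Assumption 2.1 hold.*

*i) If $\alpha<\alpha_*$, then w.o.p., simultaneously for all $\tau\in(0,1/4)$, the method of Theorem 5.4 provides a unit vector $x$ with $\|F(x)\|\le\tau$ after at most $C+\log_2\log_2(1/\tau)$ evaluations of $(F,J)$.*

*ii) If $\alpha>\alpha_*$, there are $c,\tau_0>0$ such that, for all large $n$, every Jacobian-based method with at most $cn$ evaluations has probability at most $e^{-cn}$ of returning a point $x\in B_1(0)$ with $\|F(x)\|\le\tau_0$.*

*Proof.* Part i) follows from Theorem 5.4, since $\|F(x_k/\|x_k\|)\|\le(1+2L)\|\bar F_k\|$. In part ii) we have $V(1)>0$. Apply Theorem 4.3 with $\epsilon=V(1)/2$ and take $\tau_0=\sqrt{V(1)}/2$. □

## 6. Conclusion

For underdetermined systems of independent, rotationally invariant Gaussian polynomials satisfying Assumption 2.1, we have determined the smallest residual attainable in the unit ball with a sublinear number of Jacobian evaluations. Regularized Gauss-Newton steps approach it to any fixed accuracy in a number of iterations independent of the dimension. Below the threshold $\alpha_*$, they lead to a zero satisfying the error bound condition that is assumed in the local theory of [2]. Above the threshold, no method using at most a small multiple of $n$ such evaluations finds a zero. Since the algorithm ends on the unit sphere and the lower bound covers the whole ball, the same conclusions hold for the spherical problem of [9].

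The lower bound concerns information, and it does not exclude polynomial-time algorithms that read all the coefficients. For $d=2$, $n+1$ evaluations already determine $F$. The bound covers Hessian-vector products but not evaluations of the full Hessian of $f$.

The upper bound uses orthogonal steps whose lengths, when $\xi_1>0$, depend on $\xi$ and $\alpha$. We have not shown that ARQ or ARC reaches the threshold without this initial phase, and we make no claim about exact zeros at $\alpha=\alpha_*$.
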